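\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cI{\mathcal{I}}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Regime-Switching Discount Rates with Private Shocks:\\ An Exact Criterion for Existence and Uniqueness\\ of Subgame Perfect Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This paper studies an investor with a finite horizon whose discount rate changes at random times of bounded intensity. At each switch the discount curve also receives an independent private shock, which may be arbitrarily small. The shock is a random series that spans the unperturbed curves. Its coefficients are i.i.d., bounded and symmetric, with finite Fisher information. We prove that three properties are equivalent: a subgame perfect strategy exists in every market with compact choice sets and continuous data; in every market all subgame perfect strategies, including history dependent ones, have the same value; and the shock passes an explicit integral test. No ellipticity, concavity or short horizon is assumed. Every finite dimensional shock of this kind passes the test. A Chebyshev series with amplitudes $\varepsilon e^{-k^\alpha}$, $0<\alpha\le1$, passes it if and only if $\alpha\ge1/2$. For power utility in the market of Pirvu and Zhang, with bounded investment and consumption ratios if the exponent is negative, a small shock that passes the test leaves exactly one subgame perfect strategy. It converges to the Pirvu--Zhang strategy as the shock vanishes.

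\section{Introduction}

In the investment and consumption problem of Merton \cite{Mer} the discount rate is constant, and a plan that is optimal today remains optimal later. Pirvu and Zhang \cite{PZ} let the rate depend on a Markov chain, which destroys this property. Following Strotz \cite{Str} and Ekeland and Pirvu \cite{EP}, they treat the successive selves of the investor as players in a game. They obtain a subgame perfect strategy by assuming that a nonlinear system has a smooth solution, and they construct one for CRRA utility. Two questions decide how far such a model can be used. Does a subgame perfect strategy exist in other markets? And does the model make a single prediction, given that later selves can reward or punish earlier ones?

Both questions are old in the theory of time inconsistency \cite{PY}. In continuous time they are usually approached through an equilibrium HJB equation \cite{BKM,Yong}. Mei and Yong \cite{MY} solve it for switching systems with uncontrolled volatility, and Wang, Yu, Zhang and Zhou \cite{WYZZ} obtain relaxed equilibria by entropy regularization. L\"u, Ma and Wang \cite{LMW1} prove global well-posedness with controlled volatility under uniform ellipticity. Their uniqueness is among H\"older continuous feedback strategies. In \cite{LMW2} they treat certain degenerate diffusions. They also show that a smooth discount function gives a unique continuous equilibrium in all of their control problems only if it is time consistent. For infinite horizon games with Poisson moves, finitely many states and two actions, Blevins and Jeong \cite{BJ} prove uniqueness of the Markov equilibrium under restrictions on the parameters. These positive results all need structure in the controlled system, and none of them covers history dependent strategies.

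In this paper the assumption is placed on the randomness of time preference instead. As in \cite{PZ}, preferences change only at switching times. The self who takes over in regime $i$ discounts with the curve $e^{-\rho_is}+G(s)$, where $G$ is a small random function that only she observes. Shocks to discounting are studied from the viewpoint of revealed preference in \cite{LS}, and selves with exponential lifetimes appear in \cite{HL}. The market is arbitrary, subject to integrability and a bounded switching intensity.

Our contribution has three parts. First, for the class of shocks in Assumption \ref{A}, Theorem \ref{main} shows that existence in all regular markets, uniqueness of the value in all markets, and uniform stability under small optimization errors are each equivalent to
$$\int_0^1\frac{d\delta}{\omega_t(\delta)}=\infty\qquad\text{for all }t\in(0,T).$$
Here $\omega_t$ is a modulus determined by the law of $G$. The test does not depend on the size of the shock. When it fails, there is a market with compact choice sets and continuous data that has no subgame perfect strategy, even a randomized and history dependent one. Second, Theorem \ref{crra} shows that for power utility (with bounded ratios when the exponent is negative) small shocks that pass the test single out the strategy of \cite{PZ} among all history dependent strategies. Third, Theorem \ref{cheb} evaluates the test. Infinite differentiability of the shock turns out not to be enough.

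The method rests on the envelope theorem \cite{MS}. The derivative of a self's optimal value with respect to her shock is the utility stream that she chooses. After integration by parts, the average stream becomes a bounded linear function of that optimal value. The optimizers, which may be discontinuous, thus drop out of the equilibrium equation. In one period this idea underlies the work of Dekel and Lipman \cite{DL} on random Strotz preferences. It is also the classical formula for the Steiner point of a convex body, whose Lipschitz constant grows like the square root of the dimension \cite{Vit}. Our task is to decide when the resulting loss can accumulate over an unbounded number of switches. The quantity that decides it, $\omega_t$, is a local Rademacher type complexity \cite{BBM}.

Several other ideas are borrowed. Selection by private shocks goes back to Harsanyi \cite{Har}, and Bhaskar, Mailath and Morris \cite{BMM} use it to single out Markov equilibria under finite memory. Incentives that build up from a deadline under Poisson timing, governed by an integral condition, appear in the revision games of Kamada and Kandori \cite{KK}. An Osgood condition on the nearly optimal controls of a given problem is used as a sufficient hypothesis in \cite{LMW2}. Turning a discontinuity of continuation payoffs into nonexistence is in the spirit of \cite{HRR}.

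Our results do not cover preferences that change at every instant, as in \cite{EP,LMW1,LMW2}. Nor do they cover shocks that later selves observe directly.

The paper is organized as follows. Section 2 sets up the model. Section 3 proves the criterion. Section 4 treats CRRA preferences, and Section 5 evaluates the criterion for specific shocks. Two proofs are deferred to the Appendix.

\section{The Model}

\subsection{The financial market}

Fix a horizon $T\in(0,\infty)$ and a finite set of regimes $\cS\supset\{\mathbf 0,\mathbf 1\}$. A \emph{stream} is a finite signed measure $\nu$ on $[0,T]$. It records undiscounted expected utility by date. We write $\|\nu\|$ for its total variation, $\langle f,\nu\rangle=\int f\,d\nu$, and $\Delta_s$ for the unit mass at $s$. A self takes over at a switching time and chooses a plan, which is followed until the next switch.

\begin{definition}\label{market}
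A \emph{market} with constant $\lambda>0$ consists of the following Borel data:
\begin{itemize}
\item a Polish space $E$ of states, each state $x$ having a date $t(x)\in[0,T]$, a regime $i(x)\in\cS$ and a weight $w(x)>0$;
\item nonempty sets of plans $A(x)$, the sections of a Borel set $\Gamma\subset E\times A$, with $A$ Polish;
\item for $(x,a)\in\Gamma$, the stream $\nu(x,a)$ generated by the plan, which is carried by $[t(x),T]$, and a sub-probability kernel $P(x,a;dy)$, the law of the state at the next switch if there is one.
\end{itemize}
We require, for all Borel $\phi\ge0$,
\begin{equation}\label{M}
\|\nu(x,a)\|\le w(x),\qquad \int w(y)\phi(t(y))P(x,a;dy)\le\lambda w(x)\int_{t(x)}^T\phi(s)\,ds .
\end{equation}
The market is \emph{regular} if $t,i,w$ are continuous, $A(\cdot)$ is a continuous compact valued correspondence, $\nu$ is weak$^*$ continuous, and $\int\phi(y)P(x,a;dy)$ is continuous on $\Gamma$ for every continuous $\phi$ with $|\phi|\le w$.
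\end{definition}

For constant $w$, condition \eqref{M} says that utility and the density of the next switching time are bounded.

\begin{example}\label{ex}
Let $J$ be a Markov chain with generator $[\lambda_{ij}]$, independent of a Brownian motion $W$, and let
$$dX(s)=b(s,J(s),X(s),a(s))\,ds+\sigma(s,J(s),X(s),a(s))\,dW(s)$$
in $\R^d$. A state is $x=(t,i,X(t))$, and a plan is a control for the equation with $J$ frozen at $i$. With running utility $U$ and terminal utility $U_T$,
\begin{align*}
\nu(x,a)&=e^{\lambda_{ii}(s-t)}\E[U(X(s),a(s))]1_{[t,T]}(s)\,ds+e^{\lambda_{ii}(T-t)}\E[U_T(X(T))]\Delta_T,\\
\int\phi\,dP(x,a)&=\sum_{j\ne i}\lambda_{ij}\int_t^Te^{\lambda_{ii}(s-t)}\E[\phi(s,j,X(s))]\,ds .
\end{align*}
Suppose that controls take values in a compact set, all data are bounded and continuous, and $b,\sigma$ are uniformly Lipschitz in $X$. Then the relaxed control rules form compact sets that depend continuously on the initial point \cite{ENJ}. With these as plans the market is regular. The volatility may be controlled, degenerate or zero, and the utilities need not be concave.
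\end{example}

\subsection{The discount rate}

Let $D_i(s)=e^{-\rho_is}$, $i\in\cS$. A self who takes over in regime $i$ draws $\xi=(\xi_k)_{k\ge0}$, independently of everything else, and uses the discount curve
$$D_i+G_\xi,\qquad G_\xi(s)=\sum_{k\ge0}\xi_kf_k(s).$$
Dividing this curve by its value at her date of arrival does not affect her choices. So $G=0$ gives the preferences of \cite{PZ}.

\begin{assumption}\label{A}
(a) The $\xi_k$ are i.i.d. Their density $p$ is even and absolutely continuous on $\R$, vanishes outside $[-1,1]$, and satisfies $\cI\triangleq\int_{\{p>0\}}(p')^2/p<\infty$.

(b) The $f_k$ are continuous, and $\kappa\triangleq\sum_k\|f_k\|_\infty<\min_{i,s}D_i(s)$.

(c) For each $i\in\cS$ there is $m_i\in\ell^2$ with $D_i=\sum_km_{i,k}f_k$.
\end{assumption}

This assumption is in force throughout. By (b), all discount curves are bounded below by some $D_*>0$. Part (c) says that the shock acts in the directions of the unperturbed curves. The simplest example has $p(y)=\cos^2(\pi y/2)$ on $[-1,1]$ and
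\begin{equation}\label{simple}
G_\xi(s)=\varepsilon\sum_{j\in\cS}\xi_je^{-\rho_js},\qquad \varepsilon>0\text{ small}.
\end{equation}

\subsection{The risk criterion}

To a stream we attach the vector $\hat\nu=(\langle f_k,\nu\rangle)_{k\ge0}$. A self values the stream at
$$\langle D_i+G_\xi,\nu\rangle=(m_i+\xi)\cdot\hat\nu .$$
Two streams have the same vector exactly when all selves value them equally. We write $|\cdot|$ and $|\cdot|_1$ for the norms of $\ell^2$ and $\ell^1$, and we put $u(x,a)=\hat\nu(x,a)$. Unless wealth is involved, $\E$, $\P$ and the $L^2$ norm $\|\cdot\|_2$ refer to $\xi$. Let
$$K_t\triangleq\{\hat\nu:\ \nu\text{ is carried by }[t,T],\ \|\nu\|\le1\}.$$
These sets are convex and symmetric, and they decrease in $t$. Since $|z_k|\le\|f_k\|_\infty$ on $K_0$, coordinatewise, $\ell^1$ and $\ell^2$ convergence agree on multiples of $K_0$, and each $K_t$ is compact.

A \emph{history} is a sequence $h=(x_0,a_0,\dots,a_{n-1},x_n)$ with $a_l\in A(x_l)$. We denote its last state by $x$. A \emph{strategy} is a Borel probability kernel $F(h,\xi;da)$ carried by $A(x)$. It is \emph{Markov} if it depends on $h$ only through $x$. A self thus sees her own shock and all earlier states and plans, but not the earlier shocks. The \emph{value function} $V^F$ is the vector of the expected total stream from $h$ onwards:
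\begin{equation}\label{VF}
V^F(h)=\E\int Q^F(h,a)F(h,\xi;da),\qquad Q^F(h,a)=u(x,a)+\int V^F(h,a,y)P(x,a;dy).
\end{equation}
By \eqref{M}, iterating the integral $n$ times produces a factor $(\lambda(T-t(x)))^n/n!$. Hence \eqref{VF} has a unique Borel solution with $|V^F|/w$ bounded, and
\begin{equation}\label{bound}
V^F(h),\ Q^F(h,a)\in e^{\lambda(T-t(x))}w(x)K_{t(x)} .
\end{equation}
We put $R=e^{\lambda T}$. The criterion of the self at $h$ who chooses the plan $a$ is
$$\Theta^F(h,\xi,a)\triangleq(m_{i(x)}+\xi)\cdot Q^F(h,a).$$

\section{The Main Result}

\subsection{The subgame perfect strategies}

\begin{definition}
Let $\eta\ge0$. A strategy $F$ is \emph{$\eta$-subgame perfect} if, at every history $h$,
$$\E\Big[\sup_{a\in A(x)}\Theta^F(h,\xi,a)-\int\Theta^F(h,\xi,a)F(h,\xi;da)\Big]\le\eta\,w(x).$$
It is \emph{subgame perfect} if this holds with $\eta=0$.
\end{definition}

Under a subgame perfect strategy, after any history, almost every self chooses a best plan given the behavior of her successors. Define
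\begin{equation}\label{omega}
N_{t,\delta}(\xi)\triangleq\max\{\xi\cdot z:\ z\in K_t,\ |z|\le\delta\},\qquad\omega_t(\delta)\triangleq\delta+\E N_{t,\delta}.
\end{equation}
The standard deviation of $\langle G_\xi,\nu\rangle$ is a fixed multiple of $|\hat\nu|$. So $N_{t,\delta}$ measures how much one self can gain from a stream that is worth about $\delta$ to a typical self. The function $\omega_t(\delta)$ is concave and increasing in $\delta$, and nonincreasing in $t$. Splitting the sum $\xi\cdot z$ at $n$ gives
\begin{equation}\label{split}
N_{t,\delta}\le\sqrt n\,\delta+\sum_{k\ge n}\|f_k\|_\infty ,
\end{equation}
so $\omega_t$ is continuous, with $\omega_t(0)=0$. Our condition is
\begin{equation}\label{O}
\int_0^1\frac{d\delta}{\omega_t(\delta)}=\infty\qquad\text{for every }t\in(0,T).
\end{equation}
Replacing $G$ by $\varepsilon G$ turns $\omega_t(\delta)$ into $\varepsilon\omega_t(\delta/\varepsilon)$, which does not affect \eqref{O}.

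\subsection{The value function}

Let $S_k=-p'(\xi_k)/p(\xi_k)$. For a square integrable function $Y$ of $\xi$, put
$$\St[Y]\triangleq(\E[S_kY])_{k\ge0}.$$
The $S_k$ are independent and centered, with variance $\cI$. Bessel's inequality gives
\begin{equation}\label{bessel}
|\St[Y]|\le\sqrt{\cI}\,\|Y\|_2 .
\end{equation}
Since $\E[S_k\xi_k]=1$, we have $\St[\xi\cdot z]=z$ and $\cI\ge1$. Since $S_k$ is odd, $\St[Y]=0$ whenever $Y(-\xi)=Y(\xi)$. The first lemma recovers the average choice from the optimal value.

\begin{lemma}\label{env}
Let $Z\subset rK_0$ be nonempty, let $m\in\ell^2$, and put $H(\xi)=\sup_{z\in Z}(m+\xi)\cdot z$. Let $z(\xi)$ be Borel, with values in the closed convex hull of $Z$, and suppose that $\E[H(\xi)-(m+\xi)\cdot z(\xi)]\le\eta$. Then
$$|\E z(\xi)-\St[H]|^2\le2\kappa\sqrt{\cI}\,r\eta .$$
In particular, every exact maximizer has mean $\St[H]$.
\end{lemma}

\begin{proof}
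The function $H$ is defined for all bounded sequences. It is Lipschitz in the $k$th coordinate with constant $L_k=r\|f_k\|_\infty$. Let $e_k$ be the $k$th unit vector and $\phi(\tau)=\E H(\xi+\tau e_k)$. Integration by parts in $\xi_k$ gives $\phi'(\tau)=\E[S_kH(\xi+\tau e_k)]$. Hence $\phi'(0)=\St[H]_k$, and $\phi'$ is Lipschitz with constant $L_k\E|S_k|\le L_k\sqrt{\cI}$. Take expectations in
$$H(\xi+\tau e_k)\ge(m+\xi)\cdot z(\xi)+\tau z_k(\xi).$$
This gives $\phi(\tau)\ge\phi(0)-\eta+\tau\E z_k$, and therefore
$$\tau(\E z_k-\phi'(0))\le\eta+\tfrac12L_k\sqrt{\cI}\,\tau^2\qquad\text{for all }\tau\in\R.$$
Thus $(\E z_k-\phi'(0))^2\le2\eta L_k\sqrt{\cI}$. Now sum over $k$.
\end{proof}

In the rest of this section, $C$ depends only on $T$, $\lambda$, $\kappa$, $\cI$ and $\max_i|m_i|$.

\begin{lemma}\label{vol}
(a) If $Z\subset K_0$ is compact and nonempty, and $|z|\le\delta$ on $Z$, then $\Var(\max_{z\in Z}\xi\cdot z)\le4\delta^2$.

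(b) Fix a state $x$ and a nonincreasing function $d:[0,T]\to[0,\infty)$. Let $V(a,y)$ and $V'(a,y)$ be Borel, with values in $Rw(y)K_{t(y)}$ and with $|V-V'|\le2Rw(y)d(t(y))$. Put
$$H(\xi)=\sup_{a\in A(x)}(m_{i(x)}+\xi)\cdot\Big(u(x,a)+\int V(a,y)P(x,a;dy)\Big),$$
and define $H'$ from $V'$ in the same way. Then
$$|\St[H]-\St[H']|\le Cw(x)\int_{t(x)}^T\omega_s(d(s))\,ds .$$

(c) Assume \eqref{O}. If $d:[0,T]\to[0,\infty)$ is nonincreasing and $d(t)\le C\int_t^T\omega_s(d(s))\,ds$ for all $t$, then $d=0$.
\end{lemma}

\begin{proof}
(a) Let $Y$ be the maximum, attained at $z^*(\xi)$. Let $Y^{(k)}$ be its value after $\xi_k$ is resampled. Then $(Y-Y^{(k)})^+\le2|z_k^*|$. The Efron--Stein inequality, $\Var Y\le\sum_k\E[((Y-Y^{(k)})^+)^2]$ (see \cite{BLM}), gives the claim.

(b) The vector $(V-V')/(2Rw(y))$ and its negative lie in $K_{t(y)}$ and have norm at most $d(t(y))$. By \eqref{M}, for every $\xi$,
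$$|H(\xi)-H'(\xi)|\le2R\lambda w(x)\int_{t(x)}^T\big(|m_{i(x)}|\,d(s)+N_{s,d(s)}(\xi)\big)\,ds .$$
By (a), $\|N_{s,\delta}\|_2\le\E N_{s,\delta}+2\delta\le2\omega_s(\delta)$. Apply Minkowski's inequality and \eqref{bessel}.

(c) Fix $t_0\in(0,T)$ and $\epsilon>0$, and let $y(t)=\epsilon+C\int_t^T\omega_{t_0}(d(s))\,ds$. On $[t_0,T]$ we have $d\le y$, so $-y'\le C\omega_{t_0}(y)$. Hence $\int_\epsilon^{y(t_0)}d\delta/\omega_{t_0}(\delta)\le CT$. As $\epsilon\downarrow0$, condition \eqref{O} forces $d(t_0)=0$. So $d=0$ on $(0,T]$, and the inequality at $t=0$ gives $d(0)=0$.
\end{proof}

Let $V:E\to\ell^1$ be Borel, with $V(x)\in rw(x)K_0$ for some constant $r$. Define
\begin{equation}\label{Phi}
H_V(x,\xi)=\sup_{a\in A(x)}(m_{i(x)}+\xi)\cdot\Big(u(x,a)+\int V(y)P(x,a;dy)\Big),\qquad\Phi V(x)=\St[H_V(x,\cdot)].
\end{equation}
Here $H_V$ is the value of an ordinary control problem. The equation $V=\Phi V$ replaces the equilibrium HJB system. It contains no optimizer and no derivative in the state. We call $V$ a \emph{field} if $V(x)\in e^{\lambda(T-t(x))}w(x)K_{t(x)}$ for all $x$.

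\begin{lemma}\label{fix}
(a) Suppose that $V=\Phi V$ and that the supremum in \eqref{Phi} is attained by a Borel map $a_V(x,\xi)$. Then $a_V$ is a subgame perfect strategy with value function $V$.

(b) Assume \eqref{O}. Let $\mathcal V$ be a nonempty set of fields, closed for the norm $\sup_x|V(x)|/w(x)$, with $\Phi\mathcal V\subset\mathcal V$. Then for $V\in\mathcal V$ the iterates $\Phi^nV$ converge in this norm to a fixed point of $\Phi$.
\end{lemma}

\begin{proof}
(a) By Lemma \ref{env}, the function $h\mapsto V(x)$ solves \eqref{VF} for the strategy $a_V$. It is therefore the value function of $a_V$, and so $a_V$ maximizes the criterion.

(b) Let $d_n(t)$ be the supremum of $|\Phi^nV(x)-\Phi^nV'(x)|/(2Rw(x))$ over $V,V'\in\mathcal V$ and states with $t(x)\ge t$, where $\sup\emptyset=0$. It is at most $\kappa$, and it is nonincreasing in $t$ and in $n$. By Lemma \ref{vol}(b),
$$d_{n+1}(t)\le C\int_t^T\omega_s(d_n(s))\,ds .$$
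By dominated convergence and Lemma \ref{vol}(c), $\lim_nd_n=0$. In particular $d_n(0)\to0$. Taking $V'=\Phi^lV$ shows that $(\Phi^nV)$ is a Cauchy sequence. Lemma \ref{vol}(b) with constant $d$ shows that $\Phi$ is continuous, so the limit is a fixed point.
\end{proof}

The next lemma shows that \eqref{O} cannot be weakened.

\begin{lemma}\label{counter}
Suppose that \eqref{O} fails. For every $\lambda>0$ there are two regular markets with constant $\lambda$ and $w=1$ with the following properties. The first has two Markov subgame perfect strategies with different value functions. The second has no subgame perfect strategy.
\end{lemma}

The proof is in Appendix A. We can now state the central result.

\begin{theorem}\label{main}
Under Assumption \ref{A} the following are equivalent.
\begin{enumerate}
\item[(i)] The shock satisfies \eqref{O}.
\item[(ii)] Every regular market has a subgame perfect strategy.
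\item[(iii)] In every market, all subgame perfect strategies have the same value function.
\item[(iv)] For every $\lambda$ there is a function $\vartheta$, with $\vartheta(\eta)\to0$ as $\eta\downarrow0$, such that in every market with constant $\lambda$
$$|V^F(h)-V^{F'}(h')|\le\vartheta(\eta)\,w(x)$$
whenever $F,F'$ are $\eta$-subgame perfect and the histories $h,h'$ end in the same state $x$.
\end{enumerate}
If these hold, every regular market has a nonrandomized Markov subgame perfect strategy. Its value function is continuous and equals $\lim_n\Phi^n0$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iv). Let $d_\eta(t)$ be the supremum of $|V^F(h)-V^{F'}(h')|/(2Rw(x))$ over all markets, strategies and histories as in (iv) with $t(x)\ge t$. By \eqref{bound} it is at most $\kappa$. It is nonincreasing in $t$ and nondecreasing in $\eta$.

Fix such $F$ and $h$. The set $Z=\{Q^F(h,a):a\in A(x)\}$ does not depend on $\xi$, because successors do not observe $\xi$. Apply Lemma \ref{env} with $r=Rw(x)$, loss $\eta w(x)$ and $z(\xi)=\int Q^F(h,a)F(h,\xi;da)$. This gives
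$$\big|V^F(h)-\St[\sup\nolimits_a\Theta^F(h,\cdot,a)]\big|\le Cw(x)\sqrt\eta ,$$
and the same holds for $F'$ and $h'$. Next apply Lemma \ref{vol}(b) to $V(a,y)=V^F(h,a,y)$ and $V'(a,y)=V^{F'}(h',a,y)$. We obtain
\begin{equation}\label{deta}
d_\eta(t)\le C\sqrt\eta+C\int_t^T\omega_s(d_\eta(s))\,ds .
\end{equation}
The limit of $d_\eta$ as $\eta\downarrow0$ satisfies the inequality of Lemma \ref{vol}(c), so it is zero. Take $\vartheta(\eta)=2Rd_\eta(0)$.

(iv)$\Rightarrow$(iii). A subgame perfect strategy is $\eta$-subgame perfect for every $\eta>0$.

(i)$\Rightarrow$(ii). Let $\mathcal V$ be the set of continuous fields. It is closed and contains $0$. For $V\in\mathcal V$, the map $(x,a)\mapsto u+\int V\,dP$ takes values in $e^{\lambda(T-t(x))}w(x)K_{t(x)}$, by \eqref{M}. It has continuous coordinates, so it is continuous in $\ell^1$. Give $[-1,1]^{\mathbb N}$ the product topology. By Berge's maximum theorem $H_V$ is continuous, and by the measurable selection theorem there is a Borel maximizer $a_V$. By Lemma \ref{env}, $\Phi V(x)$ is the mean of the maximizing vectors, so $\Phi V$ satisfies the bound required of a field. Its coordinates $\E[S_kH_V(x,\xi)]$ are continuous by dominated convergence. Thus $\Phi\mathcal V\subset\mathcal V$. Lemma \ref{fix} now gives (ii) and the last assertion.

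If (i) fails, then (ii) and (iii) both fail by Lemma \ref{counter}.
\end{proof}

\begin{remark}
Part (iii) needs no continuity. One may therefore enlarge the state by past price paths or public signals, and the plans by costless messages, in which a self could announce her shock. A Markov subgame perfect strategy of the original market remains subgame perfect in the enlarged one. Under \eqref{O}, none of these devices produces a different value.
\end{remark}

\begin{remark}
A random rate alone would not give uniqueness. Suppose that the curve is $e^{-\rho s}$, where $\rho$ has any nondegenerate law with compact support. Offer a self who arrives before $T/2$ the stream $0$ and the streams
$$\nu_r=-\Delta_T+2e^{-rT/4}\Delta_{3T/4}-e^{-rT/2}\Delta_{T/2},$$
with $r$ in that support. Then $\langle e^{-\rho\,\cdot},\nu_r\rangle=-e^{-\rho T/2}(e^{-\rho T/4}-e^{-rT/4})^2$. Both $0$ and $\nu_\rho$ are optimal for her, whatever her rate. Every predecessor strictly prefers that she choose $0$.
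\end{remark}

\section{CRRA Preferences}

We return to the market of \cite{PZ}. The chain $J$ has generator $[\lambda_{ij}]$. The interest rate $r(t,i)$, the excess return $\mu(t,i)$ and the volatility $\sigma(t,i)>0$ are continuous in $t$. Let $\pi$ be the fraction of wealth held in the stock, and $c\ge0$ the ratio of consumption to wealth. Then
$$dX=X[(r+\mu\pi-c)\,ds+\sigma\pi\,dW].$$
Consumption and terminal wealth have utility $U(X)=X^\gamma/\gamma$, with $\gamma<1$ and $\gamma\ne0$. Put
$$b(t,i)=\gamma r+\frac{\gamma\mu^2}{2(1-\gamma)\sigma^2},\qquad\bar\pi(t,i)=\frac{\mu}{(1-\gamma)\sigma^2}.$$
Without shocks, write $g_l(t,i)X^\gamma/\gamma$ for the continuation utility in regime $i$, discounted at the rate $\rho_l$. The PDE system of \cite{PZ} becomes
\begin{equation}\label{ode}
\partial_tg_l(t,i)+(b+\lambda_{ii}-\rho_l-\gamma\bar c)\,g_l(t,i)+\bar c^{\,\gamma}+\sum_{j\ne i}\lambda_{ij}g_l(t,j)=0,\qquad g_l(T,i)=1,
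\end{equation}
where $\bar c=\bar c(t,i)=g_i(t,i)^{1/(\gamma-1)}$. We call $(\bar\pi,\bar c)$ the Pirvu--Zhang strategy. For $l\ne i$, the ODE printed in the arXiv version of \cite{PZ} has $(1-\gamma)\bar cg_l$ where their PDE gives $\bar c^{\,\gamma}-\gamma\bar cg_l$. For this reason the next lemma is proved in Appendix B, along the lines of their argument.

\begin{lemma}\label{odelemma}
The system \eqref{ode} has a unique positive $C^1$ solution on $[0,T]$.
\end{lemma}

A plan at date $t$ is a pair $(\pi,c)$, progressively measurable for the Brownian increments after $t$, with $\int_t^T(\pi^2+c)\,ds<\infty$ a.s. Plans that agree almost everywhere are identified. Fix $B$ with $|\bar\pi|<B$ and $1/B<\bar c<B$ on $[0,T]\times\cS$. In the \emph{bounded market}, plans must satisfy $|\pi|\le B$ and $1/B\le c\le B$. In the \emph{unrestricted market} all plans are allowed.

\begin{theorem}\label{crra}
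Let $G$ satisfy Assumption \ref{A} and \eqref{O}, and let the shock be $\varepsilon G$. Consider either the bounded market, or the unrestricted market with $0<\gamma<1$. There are $\varepsilon_0,C>0$ such that for $0<\varepsilon\le\varepsilon_0$ there is exactly one subgame perfect strategy, up to a null set of shocks at each history. Under it, a self with shock $\xi$ in regime $i$ uses $\bar\pi(t,i)$ and a deterministic consumption ratio $c^\xi(t,i)$, and
$$\sup_{\xi,t,i}|c^\xi(t,i)-\bar c(t,i)|\le C\varepsilon .$$
\end{theorem}

\begin{proof}
Define $\nu$ and $P$ as in Example \ref{ex}. Condition \eqref{M} holds for some $\lambda$, with $w$ a multiple of $X^\gamma$. In the bounded market this follows from $\E X(s)^\gamma\le CX(t)^\gamma$. In the unrestricted market it follows because
$$e^{C(T-s)}X(s)^\gamma+\int_t^s(cX)^\gamma\,ds'$$
is a nonnegative supermartingale for large $C$, by It\^o's formula and the inequality $c^\gamma-\gamma c\le1-\gamma$.

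\emph{The bounded market.} Let $K_t^+$ be the cone of vectors of nonnegative streams on $[t,T]$. It is closed, since by Assumption \ref{A}(c) the mass of a nonnegative stream is controlled by its vector. Let $\mathcal V$ be the set of fields of the form $v(t,i)X^\gamma/\gamma$, with $v(t,i)\in K_t^+$ continuous in $t$. This set is closed and contains $0$. For a discount curve $D$ and $v=\hat\nu$, we write $\langle D,v\rangle$ for $\langle D,\nu\rangle$.

Let $\chi(g)$ be the maximizer of $c^\gamma/\gamma-gc$ over $[1/B,B]$. It is Lipschitz on $\R$. For $g>0$ it is the point of $[1/B,B]$ nearest to $g^{1/(\gamma-1)}$. Given $V\in\mathcal V$, consider a self in regime $i$ with curve $D=D_i+\varepsilon G_\xi$. The HJB equation of her problem \eqref{Phi} is solved by $k(t)X^\gamma/\gamma$, where
\begin{equation}\label{k}
k'+(b+\lambda_{ii}-\gamma c^\xi)k+D\,(c^\xi)^\gamma+\sum_{j\ne i}\lambda_{ij}\langle D,v(t,j)\rangle=0,\qquad k(T)=D(T),\qquad c^\xi=\chi(k/D).
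\end{equation}
This equation is Lipschitz in $k$. Its solution is positive, because the terminal value is positive and the source terms are nonnegative. The Hamiltonian is then strictly concave in $(\pi,c)$, with maximizer $(\bar\pi,c^\xi)$. By It\^o's formula, the shortfall of any plan is the expected integral of its weighted Hamiltonian deficit. Hence $(\bar\pi,c^\xi)$ is the only optimal plan. It depends continuously on $\xi$.

The total stream under this plan has vector $v^\xi(t,i)X^\gamma/\gamma$, where
\begin{equation}\label{vxi}
v^\xi(t,i)=\mathcal E(t,T)\hat\Delta_T+\int_t^T\mathcal E(t,s)\Big[c^\xi(s,i)^\gamma\hat\Delta_s+\sum_{j\ne i}\lambda_{ij}v(s,j)\Big]ds
\end{equation}
and $\mathcal E(t,s)=\exp\int_t^s(b+\lambda_{ii}-\gamma c^\xi)$. By Lemma \ref{env}, $\Phi V=\E[v^\xi]X^\gamma/\gamma\in\mathcal V$. Lemma \ref{fix} gives a fixed point $v=\E v^\xi$ and a subgame perfect strategy. By Theorem \ref{main}(iii), every subgame perfect strategy has this value function. So at every history each self faces the problem just solved, and almost every self must use its unique optimal plan.

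\emph{The estimate.} At the fixed point put $g^\xi_l(t,i)=e^{\rho_lt}\langle D_l,v^\xi(t,i)\rangle$. By \eqref{vxi}, these functions solve \eqref{ode} with $\bar c$ replaced by $c^\xi$ and with $g_l(t,j)$ replaced by $\E g_l^\xi(t,j)$. Since $c^\xi\in[1/B,B]$, Gronwall's inequality bounds them uniformly in $\xi$ and $\varepsilon\le1$. Moreover $k=\langle D,v^\xi\rangle$, $v^\xi\in K_t^+$, and $D/D_i=1+O(\varepsilon)$ uniformly. Hence
$$k(t)/D(t)=(1+O(\varepsilon))\,g_i^\xi(t,i).$$
Let $e(t)=\sup_{\xi,i,l}|g_l^\xi(t,i)-g_l(t,i)|$. As $\bar c=\chi(g_i(t,i))$, we get $|c^\xi-\bar c|\le C(\varepsilon+e(t))$. Subtracting the two systems gives $e(t)\le C\int_t^T(\varepsilon+e(s))\,ds$. Thus $e\le C\varepsilon$, and the estimate follows.

\emph{The unrestricted market.} For small $\varepsilon$, the estimate places $(\bar\pi,c^\xi)$ strictly inside the bounds. By concavity it maximizes the Hamiltonian over all $\pi\in\R$ and $c\ge0$. For $0<\gamma<1$ all rewards are nonnegative. The local martingale in the verification argument is then a supermartingale, so the shortfall of any plan is at least its expected integrated deficit. Hence $(\bar\pi,c^\xi)$ is still the only optimal plan, and the same $V$ is a fixed point. Lemma \ref{fix}(a) and Theorem \ref{main}(iii) complete the proof as before.
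\end{proof}

\begin{remark}
In \cite{PZ} the strategy is found by an ansatz, among feedback rules. In Theorem \ref{crra} the Markov property and the linearity in wealth are conclusions. The limit does not depend on the law of the shock.
\end{remark}

\section{Analysis of Specific Shocks}

If only $n$ of the $f_k$ are nonzero, then $\omega_t(\delta)\le(1+\sqrt n)\delta$ and \eqref{O} holds. This covers \eqref{simple}. In this case \eqref{deta} and Gronwall's inequality give $\vartheta(\eta)=C\sqrt\eta$.

A shock that can bend the curve at all frequencies behaves differently. Write $s=T(1+\cos\varphi)/2$ with $\varphi\in[0,\pi]$, and take the Chebyshev modes
$$f_k(s)=\beta_k\cos k\varphi .$$
Suppose that the amplitudes satisfy
\begin{equation}\label{amp}
\beta_k\downarrow0,\qquad k^4\beta_k\text{ is eventually nonincreasing},\qquad\liminf_k\beta_k^{1/k}>0,\qquad\sum_k\beta_k<\min_{i,s}D_i(s).
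\end{equation}
The Chebyshev coefficients of an entire function decay faster than any geometric sequence. So parts (b) and (c) of Assumption \ref{A} hold. By Markov's inequality for polynomials, $|G_\xi'|\le(2/T)\sum k^2\beta_k$. The discount rate under the shock $\varepsilon G$ is therefore $\rho_i+O(\varepsilon)$, uniformly in the date.

\begin{theorem}\label{cheb}
Under Assumption \ref{A}(a) and \eqref{amp}, the statements of Theorem \ref{main} hold if and only if
\begin{equation}\label{series}
\sum_{k\ge1}\frac{\log(1/\beta_k)}{k^{3/2}}=\infty .
\end{equation}
In particular, for $\beta_k=\varepsilon e^{-k^\alpha}$ with $0<\alpha\le1$ and $\varepsilon$ small, they hold if and only if $\alpha\ge1/2$.
\end{theorem}

\begin{proof}
We use the following fact. For a positive sequence $r_n\downarrow0$, the series
\begin{equation}\label{abel}
\sum_nn^{-1/2}\log(r_n/r_{n+1})\qquad\text{and}\qquad\sum_nn^{-3/2}\log(1/r_n)
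\end{equation}
converge or diverge together. Indeed, $n^{-1/2}$ is comparable to $\sum_{k\ge n}k^{-3/2}$, and one can interchange the sums.

Suppose that \eqref{series} holds, and let $r_n=\sum_{k\ge n}\beta_k$. By \eqref{amp}, $r_n\le Cn\beta_n\le C\beta_n^{3/4}$, so both series in \eqref{abel} diverge. By \eqref{split}, $\omega_t(\delta)\le(2+\sqrt{n+1})\delta$ on $[r_{n+1},r_n]$. Integrating $1/\omega_t$ over these intervals gives \eqref{O}.

Suppose now that the series in \eqref{series} converges. Let $\psi$ belong to the span of the $n$ functions $\sin(2j\varphi)1_{[0,\pi/2]}(\varphi)$, $1\le j\le n$. Then $\psi\in H^1(0,\pi)$ and $\|\psi'\|_{L^2}\le2n\|\psi\|_{L^2}$. Its coefficients in the orthonormal cosine basis satisfy $\sum k^2\psi_k^2=\|\psi'\|_{L^2}^2$. Hence
$$\sum_{k\le4n}\psi_k^2\ge\tfrac34\|\psi\|_{L^2}^2.$$
The image $\nu$ of $\psi\,d\varphi$ under $\varphi\mapsto s$ is carried by $[T/2,T]$. It satisfies $|\hat\nu|\ge c\beta_{4n}\|\nu\|$, with an absolute constant $c>0$. So $K_{T/2}$ contains the ball of radius $r_n\triangleq c\beta_{4n}$ of an $n$-dimensional subspace of $\ell^2$.

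Let $y_1,\dots,y_n$ be an orthonormal basis of this subspace. For $\delta\le r_n$, choosing the best signs in $\delta n^{-1/2}\sum\pm y_j$ gives
$$N_{T/2,\delta}\ge\delta n^{-1/2}\sum_{j=1}^n|\xi\cdot y_j| .$$
We have $\E(\xi\cdot y_j)^2=\E\xi_0^2$ and $\E(\xi\cdot y_j)^4\le3$. By H\"older's inequality, $\E|\xi\cdot y_j|\ge c'>0$. Thus $\omega_{T/2}(\delta)\ge c'\sqrt n\,\delta$ on $[r_{n+1},r_n]$. Both series in \eqref{abel} converge, so \eqref{O} fails at $t=T/2$.
\end{proof}

\begin{remark}
For $\alpha<1/2$ the discount curves are infinitely differentiable, and as $\varepsilon\downarrow0$ they tend to $e^{-\rho_is}$ with all their derivatives. Yet for each small $\varepsilon>0$ some regular market has no subgame perfect strategy. This is so even when all the $\rho_i$ are equal.
\end{remark}

\section{Appendix}

\subsection*{A. Proof of Lemma \ref{counter}}

Each self offers her successor a bet tailored to her own shock. The bet is worth about $\delta$ to the successor and about $\omega(\delta)$ to the proposer. The successor accepts because acceptance lets her offer a bet in turn. When \eqref{O} fails, infinitely many such rounds fit into a finite time.

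\medskip\noindent\emph{Step 1: the bets.}
Choose $\tau\in(0,T)$ with $\int_0^1d\delta/\omega_\tau(\delta)<\infty$. Put $K=K_\tau$ and $\delta_n=2^{-n}$. By monotonicity, $\sum_n\delta_n/\omega_\tau(\delta_n)<\infty$. Call $z$ \emph{neutral} if $m_i\cdot z=0$ for all $i$. Every self values a neutral $z$ at $\xi\cdot z$. Let
$$B_n=\{z\in K:\ |z|\le\delta_n,\ z\text{ neutral}\},\qquad M_n(\xi)=\max_{z\in B_n}\xi\cdot z,\qquad\bar M_n=\E M_n .$$
The sets $B_n$ are compact, convex and symmetric.

The map $z\mapsto(m_i\cdot z)_{i\in\cS}$ on the span of $K$ has a finite dimensional range. Using a linear right inverse, we can write each $z\in K$ with $|z|\le\delta_n$ as $z'+z''$, where $z'\in C\delta_nK$ and $z''$ is neutral. Then $z''\in C'B_n$, with $C,C'$ independent of $n$ and $z$. Hence $\omega_\tau(\delta_n)\le C''(\bar M_n+\delta_n)$. Since $\omega_\tau(\delta_n)/\delta_n\to\infty$, the numbers $\delta_n/\bar M_n$ are finite and summable from some index on.

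Fix $L$ so large that $p_L=257/L^2$ satisfies
\begin{equation}\label{L}
p_L\le\tfrac1{16},\qquad2\sqrt{\cI}\,(3p_L)^{1/4}\le\tfrac12 .
\end{equation}
Put $q_n=L\delta_n/\bar M_n$. Choose $n_0$ such that $q_n\le1/4$ for $n\ge n_0$ and $\sum_{n\ge n_0}q_n<\lambda\tau$. Let $I_n$, $n\ge n_0$, be consecutive closed intervals in $(0,\tau)$ of lengths $q_n/\lambda$.

A \emph{bet of order $n$} is a stream on $[\tau,T]$, of total variation at most one, whose vector lies in $B_n$. These bets form a compact metrizable set in the weak$^*$ topology. We denote a bet by its vector, since payoffs depend on nothing else.

\medskip\noindent\emph{Step 2: the first market.}
The states are $(n,t,z)$, with $n\ge n_0$, date $t\in I_n$, a bet $z$ of order $n$, and regime $n\bmod2$. The state space is the disjoint union over $n$. The self has two kinds of plans.
\begin{itemize}
\item She refuses. Then $u=-z$ and $P=0$.
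\item She accepts and offers a bet $z'$ of order $n+1$. Then $u=z$, and the next state is $(n+1,s,z')$, where $s$ has density $\lambda$ on $I_{n+1}$.
\end{itemize}
This is a regular market with $w=1$ and constant $\lambda$. For small $\lambda$ it can be driven by any given chain with $\lambda_{\mathbf{01}},\lambda_{\mathbf{10}}>0$, by closing the market with the remaining probability.

For a continuous map $V$ on $B_{n+1}$ with neutral values, the operator \eqref{Phi} becomes
$$\Phi_nV(z)=\St[H_z],\qquad H_z(\xi)=\max\{\xi\cdot z+O(\xi),\,-\xi\cdot z\},\qquad O(\xi)=q_{n+1}\max_{z'\in B_{n+1}}\xi\cdot V(z').$$
In particular $\Phi_n0(z)=\St[|\xi\cdot z|]=0$. By Lemma \ref{fix}(a), there is a Markov subgame perfect strategy with value function zero.

\medskip\noindent\emph{Step 3: a second value function.}
Let $\mathcal K_n$ be the set of odd maps $V$ on $B_n$ that are $\sqrt{\cI}$-Lipschitz for $|\cdot|$ and satisfy $V(z)-z\in\frac12B_n$ for all $z$. It contains the identity, and it is compact by the Arzel\`a--Ascoli theorem. We claim that
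\begin{equation}\label{inv}
\Phi_n\mathcal K_{n+1}\subset\mathcal K_n .
\end{equation}

Let $V\in\mathcal K_{n+1}$. Since $V$ is odd, $O$ is even. Hence $H_{-z}(\xi)=H_z(-\xi)$, and $\Phi_nV$ is odd. Since $|H_z-H_{\tilde z}|\le|\xi\cdot(z-\tilde z)|$, the Lipschitz bound follows from \eqref{bessel}.

Evaluating at a $z'$ that attains $M_{n+1}(\xi)$ gives $O\ge\frac12q_{n+1}M_{n+1}\ge0$. By Lemma \ref{vol}(a) and Chebyshev's inequality,
$$\P(M_{n+1}<\tfrac12\bar M_{n+1})\le16\delta_{n+1}^2/\bar M_{n+1}^2=16q_{n+1}^2/L^2\le1/L^2 .$$
Outside this event, $O\ge L\delta_n/8$. For $z\in B_n$ we also have $\P(2|\xi\cdot z|>L\delta_n/8)\le256/L^2$. So the event $\Omega_z=\{2|\xi\cdot z|>O\}$ has probability at most $p_L$.

Now $H_z=\xi\cdot z+O+(-2\xi\cdot z-O)^+$, and $\St[O]=0$. Using \eqref{bessel}, the bound $\E(\xi\cdot z)^4\le3|z|^4$ and \eqref{L}, we get
$$|\Phi_nV(z)-z|\le\sqrt{\cI}\,\|2(\xi\cdot z)1_{\Omega_z}\|_2\le2\sqrt{\cI}\,(3p_L)^{1/4}\delta_n\le\tfrac12\delta_n .$$
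By Lemma \ref{env}, $\Phi_nV(z)$ is also the mean of any maximizer. Break ties in favor of acceptance, so that refusal occurs only on $\Omega_z$. Then
$$\Phi_nV(z)-z=-2\,\P(\text{refuse})\,z+q_{n+1}\E[1_{\text{accept}}V(z'(\xi))].$$
This vector is neutral and lies in $(2p_L+\frac32q_{n+1})K\subset\frac12K$. This proves \eqref{inv}.

For $j>n_0$, let $V^j_j$ be the identity of $B_j$, and put $V^j_n=\Phi_nV^j_{n+1}$ for $n_0\le n<j$. By \eqref{inv} and a diagonal argument, there is an infinite set $\mathcal J$ of indices along which $V^j_n$ converges uniformly to some $V^*_n\in\mathcal K_n$, for every $n$. The values lie in $\frac32K$, so the convergence is also uniform in $\ell^1$. Hence $V^*_n=\Phi_nV^*_{n+1}$. By Lemma \ref{fix}(a), $V^*$ is the value function of a Markov subgame perfect strategy.

Let $z_0$ have maximal norm in $B_{n_0}$. It is nonzero, because $\bar M_{n_0}>0$. Then $|V^*_{n_0}(z_0)|\ge|z_0|/2>0$, so the two value functions differ.

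\medskip\noindent\emph{Step 4: the second market.}
Put
$$v_j=q_{n_0}V^j_{n_0}(z_0),\qquad v=q_{n_0}V^*_{n_0}(z_0)\ne0,\qquad c_j=(|v_j-v|_1+1/j)/D_* .$$
Then $c_j\to0$ along $\mathcal J$. After discarding finitely many indices, $c_j\le1$. Let $\Xi=(\mathcal J\times\{0,1\})\cup\{\infty\}$ be the one point compactification.

Add to the states of the first market a label $\theta\in\Xi$ that never changes. The rules are the same, with one exception: if $\theta=(j,\iota)$ and $n\ge j$, then every plan gives $u=\iota z$ and $P=0$. Add also an isolated initial state, with date $0$ and regime $(n_0-1)\bmod2$, whose set of plans is $\Xi$. There the plan $(j,\iota)$ generates the stream $-c_j\Delta_T$, and the plan $\infty$ generates $0$. After the plan $\theta$, the next state is $(\theta,n_0,s,z_0)$, where $s$ has density $\lambda$ on $I_{n_0}$. For fixed $n$ the rules do not depend on $\theta$ near $\infty$. So this market is regular.

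Suppose that $F$ is subgame perfect. Consider the histories that end in $((j,\iota),n,t,z)$ with $n\le j$. Backward induction from $n=j$, using Lemma \ref{env} with $\eta=0$, shows that $V^F=\iota V^j_n(z)$ at all of them. The initial self therefore values the plan $(j,\iota)$ at
$$\iota\,\xi\cdot v_j-c_j(D_i(T)+G_\xi(T))\le\iota\,\xi\cdot v-1/j<(\xi\cdot v)^+ .$$
The left side tends to $\iota\,\xi\cdot v$ as $j\to\infty$. So the supremum over these plans is $(\xi\cdot v)^+$, and none of them attains it.

She values the plan $\infty$ at $\xi\cdot v_\infty$, for some neutral vector $v_\infty$ that does not depend on $\xi$. Almost every initial self must have a best plan, so
$$\xi\cdot v_\infty\ge(\xi\cdot v)^+\qquad\text{a.s.}$$
The left side has mean zero, and the right side has positive mean. This is a contradiction. \hfill$\square$

\subsection*{B. Proof of Lemma \ref{odelemma}}

The system is locally Lipschitz where the diagonal terms $g_i(t,i)$ are positive. It therefore has a unique maximal solution backwards from $T$, and it suffices to bound this solution above and below.

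Given $\bar c$, the equations for $g_l(\cdot,i)$, $i\in\cS$, form a linear system with nonnegative couplings and a positive source. Hence $g_l>0$. Let $\bar\rho=\max_{l,l'}|\rho_l-\rho_{l'}|$. Then $e^{\bar\rho(T-t)}g_{l'}$ is a supersolution of the system for $g_l$, so $g_l\le e^{\bar\rho T}g_{l'}$.

For $l=i$ we have $\bar c^{\,\gamma}=\bar c\,g_i(t,i)$, and \eqref{ode} reads
$$-\partial_tg_i(t,i)=\big(b+\lambda_{ii}-\rho_i+(1-\gamma)\bar c\big)g_i(t,i)+\sum_{j\ne i}\lambda_{ij}g_i(t,j).$$
The right side is at least $-Cg_i(t,i)$. So $g_i(t,i)\ge e^{-CT}$, and $\bar c$ is bounded above. The right side is then at most $C\sum_jg_j(t,j)$. Gronwall's inequality bounds the diagonal terms above, and the comparison $g_l\le e^{\bar\rho T}g_{l'}$ bounds the others. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BBM} P.~Bartlett, O.~Bousquet and S.~Mendelson, Local Rademacher complexities, \emph{Ann. Statist.} 33 (2005).

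\bibitem{BMM} V.~Bhaskar, G.~Mailath and S.~Morris, A foundation for Markov equilibria in sequential games with finite social memory, \emph{Rev. Econ. Stud.} 80 (2013).

\bibitem{BKM} T.~Bj\"ork, M.~Khapko and A.~Murgoci, On time-inconsistent stochastic control in continuous time, \emph{Finance Stoch.} 21 (2017).

\bibitem{BJ} J.~Blevins and Y.~Jeong, Multiplicity and uniqueness of equilibria in continuous-time dynamic discrete games, arXiv:2610.33660 (2026).

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{DL} E.~Dekel and B.~Lipman, Costly self-control and random self-indulgence, \emph{Econometrica} 80 (2012).

\bibitem{EP} I.~Ekeland and T.~A.~Pirvu, Investment and consumption without commitment, \emph{Math. Financ. Econ.} 2 (2008).

\bibitem{ENJ} N.~El Karoui, D.~Huu Nguyen and M.~Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \emph{Stochastics} 20 (1987).

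\bibitem{HL} C.~Harris and D.~Laibson, Instantaneous gratification, \emph{Quart. J. Econ.} 128 (2013).

\bibitem{HRR} C.~Harris, P.~Reny and A.~Robson, The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization, \emph{Econometrica} 63 (1995).

\bibitem{Har} J.~Harsanyi, Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points, \emph{Internat. J. Game Theory} 2 (1973).

\bibitem{KK} Y.~Kamada and M.~Kandori, Revision games, \emph{Econometrica} 88 (2020).

\bibitem{LS} J.~Lu and K.~Saito, Random intertemporal choice, \emph{J. Econ. Theory} 177 (2018).

\bibitem{LMW1} Q.~L\"u, B.~Ma and H.~Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784 (2026).

\bibitem{LMW2} Q.~L\"u, B.~Ma and H.~Wang, Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations, arXiv:2612.35173 (2026).

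\bibitem{MY} H.~Mei and J.~Yong, Equilibrium strategies for time-inconsistent stochastic switching systems, \emph{ESAIM Control Optim. Calc. Var.} 25 (2019).

\bibitem{Mer} R.~C.~Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econ. Theory} 3 (1971).

\bibitem{MS} P.~Milgrom and I.~Segal, Envelope theorems for arbitrary choice sets, \emph{Econometrica} 70 (2002).

\bibitem{PY} B.~Peleg and M.~Yaari, On the existence of a consistent course of action when tastes are changing, \emph{Rev. Econ. Stud.} 40 (1973).

\bibitem{PZ} T.~A.~Pirvu and H.~Zhang, Investment-consumption with regime-switching discount rates, \emph{Math. Social Sci.} 71 (2014); arXiv:1303.1248.

\bibitem{Str} R.~Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Rev. Econ. Stud.} 23 (1955).

\bibitem{Vit} R.~Vitale, The Steiner point in infinite dimensions, \emph{Israel J. Math.} 52 (1985).

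\bibitem{WYZZ} Z.~Wang, X.~Yu, J.~Zhang and Z.~Zhou, Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization, arXiv:2603.10321 (2026).

\bibitem{Yong} J.~Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, \emph{Math. Control Relat. Fields} 2 (2012).

\end{thebibliography}

\end{document}
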